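# The isolated eigenvalue of regular random graphs under weak Gaussian disorder: a resonance at the mobility edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of a random $c$-regular graph appears as a pole of the $O(1/N)$ correction to the averaged resolvent. We ask what becomes of this pole when independent Gaussian site energies of variance $W^2$ fill the spectral gap. For fixed $c\ge3$ and every $W>0$, we prove that the correction exists off the real axis, and that the overlap of every eigenvector with the uniform vector vanishes as $N\to\infty$. For small $W$ the pole survives on the second sheet, with residue exactly one. The correction to the spectrum then contains a Lorentzian of unit weight and width $\exp[-(S+o(1))/W^2]$, where $\sqrt{2S}$ is the best constant of a Sobolev inequality on the tree. Also for small $W$, the center of this Lorentzian locates a mobility edge of the infinite tree up to an error $e^{-a/W}$.

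## I. Introduction

The eigenvalues of a random $c$-regular graph with $N\to\infty$ nodes follow the Kesten–McKay law on $[-\lambda_b,\lambda_b]$, where $\lambda_b=2\sqrt{c-1}$ [1]. The eigenvalue $c$, whose eigenvector is uniform, has weight $1/N$ and does not appear in this law. Metz, Parisi and Leuzzi [2] computed the $O(1/N)$ correction $R_1(z)$ to the resolvent with replicas, as a series over loops. They found that the sum of this series has a pole at $z=c$. Rigorous versions of the expansion, for various ensembles and test functions, are given in [3,4]. The final remarks of [2] propose extending the calculation to the Anderson model.

For bounded site energies the gap persists at weak disorder. Biroli, Semerjian and Tarzia studied the isolated eigenvalue in that case by cavity methods [5]; see [6] for related cavity equations. Gaussian site energies close the gap however weak they are. A positive fraction of the eigenvalues then lies above $c$, and there is no isolated eigenvalue to follow. Yet [2] describes this eigenvalue in a way that needs no gap, so we can ask: *what happens to the pole of $R_1$?* For Cauchy disorder, Lloyd's formula [7] simply translates it off the real axis. We know of no answer for other unbounded distributions. The recent universality theorems, without disorder [8] and with weak bounded disorder [9], concern energies inside the clean band.

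Here we answer the question for Gaussian disorder of small variance $W^2$, taking $N\to\infty$ first. The function $R_1$ continues through the spectrum near $c$. It has one pole close to the axis there, at $\lambda_*+i\Gamma$, with residue one, and

$$\lambda_*=c+\frac{c-1}{c(c-2)}W^2+o(W^2),\qquad \lim_{W\to0}W^2\ln\Gamma=-S. \tag{1}$$

The constant is

$$S=\frac12\inf_{\varphi}\frac{\big[\sum_{\text{edges }xy}(\varphi_x-\varphi_y)^2\big]^2}{\sum_x\varphi_x^4}, \tag{2}$$

where $\varphi\neq0$ runs over finitely supported real functions on the infinite $c$-regular tree.

The pole also carries information about localization. At weak disorder, the transition on the tree is known to occur at $|\lambda|=c+o(1)$ [10–12], and mobility edges have been established at large degree [13]. For every $c\ge3$ and small $W$, we show that the transition near $c$ takes place within $e^{-a/W}$ of $\lambda_*$. This fixes its position to all orders in $W$.

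We borrow several tools. The form of the loop series follows [2,14], and our bound on the correction uses the polynomial method of [4]. Contour shifts and the implicit function theorem were applied to the density of states in [15,16]. The transfer operators are of the type studied by Ruelle and Mayer [17], and fractional moments come from [18]. The variational problem (2) is the tree version of the optimal fluctuation problem [19].

Section II introduces the ensemble and shows that the uniform eigenvector is destroyed. Section III sums the loop series near the real axis. Section IV finds the pole and its width, and Section V relates it to the mobility edge. Some final remarks follow. Appendix A derives the loop series, and Appendix B proves that $R_1$ exists at all nonreal $z$.

## II. The disordered ensemble and the uniform state

Fix $c\geq3$ and put $q=c-1$. Let $A$ be the adjacency matrix of a uniformly chosen simple $c$-regular graph on $N$ nodes, with $Nc$ even. Let $H=A+V$, where $V$ is diagonal with independent centered Gaussian entries of variance $W^2$. Write $G=(z-H)^{-1}$, with $z=\lambda-i\eta$ and $\eta>0$. Brackets $\langle\cdots\rangle$ denote averages, and $\langle X;\mathcal E\rangle$ is the average of $X$ restricted to the event $\mathcal E$.

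We use the same notation on the infinite tree $\mathbb T$ with root $o$, where $R_0(z)=\langle G_{oo}\rangle$. Following [2], define

$$R_1(z)=\lim_{N\to\infty}\big[\langle{\rm Tr}\,G(z)\rangle-NR_0(z)\big],\qquad \rho_1(\lambda)=\frac1\pi\lim_{\eta\to0^+}{\rm Im}\,R_1(z).$$

The appendices show that $R_1$ exists and is analytic for $\eta>0$.

A vertex $y\ne o$ has a parent $y^-$ and is the root of a branch $\mathbb T_y$. The cavity field $g_y$ is the $(y,y)$ element of the resolvent of this branch. It satisfies

$$g_y=\Big(z-V_y-\sum_{x:\,x^-=y}g_x\Big)^{-1},\qquad {\rm Im}\,g_y>0. \tag{3}$$

For $W=0$ and $z=\lambda>\lambda_b$, it equals the smaller root $g_c(\lambda)$ of $qg^2-\lambda g+1=0$.

To describe the uniform vector, let $\mathscr H$ be the space of square integrable functions of the potential on $\mathbb T$ that are invariant under automorphisms fixing $o$. For $f\in\mathscr H$, let $f_x$ be its value with the root moved to $x$. Define

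$$\mathcal Af=\sum_{x\sim o}f_x,\qquad \mathcal H=\mathcal A+V_o,\qquad \mathcal H^\perp=\mathcal P\mathcal H\mathcal P,$$

where $\mathcal P$ projects onto the complement $1^\perp$ of the constants. These operators are self-adjoint. We use the known fact that $\mathcal A$ has norm $\lambda_b$ on $1^\perp$ [20].

Let $\nu_N$ be the spectral measure of $H$ in the normalized uniform vector, and let $\nu$ be that of $\mathcal H$ in the vector $1$. The $k$th moment of $\nu_N$ is an average of local functions. It converges in probability to the $k$th moment of $\nu$, which is at most $(c+W\sqrt k)^k$ in modulus. Hence $\nu_N\to\nu$ weakly in probability. Put $F(z)=\int d\nu(x)/(z-x)$.

Let $\sigma$ be the spectral measure of $\mathcal H^\perp$ in the vector $V_o$; its mass is $W^2$. The function $h=1+(z-\mathcal H^\perp)^{-1}V_o$ satisfies

$$(z-\mathcal H)h=D(z),\qquad D(z)=z-c-\int\frac{d\sigma(x)}{z-x}=\frac1{F(z)}. \tag{4}$$

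The variable $k_y=h_y-g_yh_{y^-}$ **depends only on the potential in $\mathbb T_y$**. Indeed, for $\eta>c$ the Neumann series shows that $k_y$ is $D$ times the sum of row $y$ of the resolvent of $\mathbb T_y$. Analyticity in $L^2$ extends the property to all $\eta>0$. Equation (4) now reads

$$k_y=g_y\Big(D+\sum_{x^-=y}k_x\Big),\qquad h_o=\frac{\Theta}{\Omega-V_o}, \tag{5}$$

where $\Theta=D+\sum_{y\sim o}k_y$ and $\Omega=z-\sum_{y\sim o}g_y$ are independent of $V_o$.

For any complex $\Theta$, the substitution $v={\rm Re}\,\Omega+t\,{\rm Im}\,\Omega$ gives

$$\int_{|v-{\rm Re}\,\Omega|\le|{\rm Im}\,\Omega|}\Big({\rm Im}\frac{\Theta}{\Omega-v}\Big)^2dv\ \ge\ \frac{|\Theta|^2}{6|{\rm Im}\,\Omega|}=\frac1{6\pi}\int_{\mathbb R}\frac{|\Theta|^2dv}{|\Omega-v|^2}. \tag{6}$$

Apply this to $\phi_\eta=-i\eta F(z)h$. As $\eta\to0$, this vector converges in $\mathscr H$ to the projection $\phi$ of $1$ on the kernel of $\mathcal H-\lambda$, and $\phi$ is real. The Gaussian density is bounded above, and bounded below on compact sets. So for each fixed $t$, (6) bounds $\langle|\phi_\eta|^2;|\Omega|\le t\rangle$ by a constant times $\|{\rm Im}\,\phi_\eta\|^2$, which tends to zero.

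The variables $\Omega$ are tight, because (3) gives ${\rm Prob}(|g_y|>t)\le1/(Wt)$. The variables $|\phi_\eta|^2$ are uniformly integrable. Thus $\phi=0$, and $\nu$ has no atom at $\lambda$. Together with the appendices, this proves:

**Theorem 1.** *For $c\ge3$ and every $W>0$, the correction $R_1(z)$ exists and is analytic for ${\rm Im}\,z<0$. The measure $\nu$ has no atoms. Consequently, the largest overlap of a normalized eigenvector of $H$ with the normalized uniform vector tends to zero in probability as $N\to\infty$.*

## III. The loop series and its continuation through the spectrum

From now on $W$ is small, and $o(1)$ refers to $W\to0$. Constants $C$ may depend on $c$ and on auxiliary parameters already fixed, but not on $W$, $z$ or the length $L$ of a chain.

For $w_1,\dots,w_L$ in the lower half-plane and ${\rm Im}\,\gamma\ge0$, set

$$\gamma_0=\gamma,\qquad \gamma_i=\frac1{w_i-\gamma_{i-1}},\qquad \Phi_L(\gamma)=\gamma_L,\qquad P_L(\gamma)=\gamma_1\cdots\gamma_L .$$

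Let $M$ be the tridiagonal matrix with diagonal $(w_1-\gamma,w_2,\dots,w_L)$ and off-diagonal elements $-1$. Then

$$P_L=\frac1{\det M}=(M^{-1})_{1L},\qquad P_L'=P_L\,(M^{-1})_{11},\qquad \frac{\Phi_L(\gamma)-\Phi_L(\gamma')}{\gamma-\gamma'}=P_L(\gamma)P_L(\gamma'). \tag{7}$$

For $L\geq2$, the map $\Phi_L$ sends the upper half-plane into a compact subset of itself. It therefore has a unique fixed point $\gamma_*$ there, analytic in the $w_i$. Put $p=P_L(\gamma_*)$.

Take the $w_i$ to be independent copies of $w=z-V-g_1-\dots-g_{q-1}$, where the $g_j$ are independent cavity fields. Let $g$ be one more independent field. For large $\eta$, Appendix A gives

$$R_1=\frac{\partial}{\partial z}\sum_{L\ge3}\frac{q^L}{2L}\langle\Delta_L\rangle,\qquad \Delta_L=2\ln(1-p)+L\ln\frac{\Phi_L(g)}{\gamma_*}. \tag{8}$$

At $W=0$ we have $\Delta_L=2\ln(1-g_c^L)$, and (8) is the series of [2]. Similarly, $F=\sum_x\langle G_{ox}\rangle$ for large $\eta$, that is,

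$$F=\langle\psi(g)\rangle+c\sum_{L\ge1}q^{L-1}\big\langle P_L(g)\,\psi(\Phi_L(g))\big\rangle,\qquad \psi(\gamma)=\Big\langle\frac1{w-g-\gamma}\Big\rangle. \tag{9}$$

Since $g_c(c)=1/q$, we can fix an interval $I_0=[c-\delta_0,c+\delta_0]\subset(\lambda_b,\infty)$ on which $q\,g_c^{11/10}<1$. Throughout, $\lambda={\rm Re}\,z\in I_0$, $g_c=g_c(\lambda)$ and

$$\theta=g_c(\lambda-2\sqrt W).$$

### A. Estimates along a chain

**Lemma 1.** *Let $0<s<1$. Declare each site of the chain good or bad, by a fixed rule involving only its own random variables. Suppose that, for all $L\ge0$,*

$$\langle|P_L(0)|^s;\text{all sites good}\rangle\le Bt^L,\qquad \sup_{\xi\in\mathbb C}\langle|w-\xi|^{-s};\text{bad}\rangle\le\epsilon .$$

*Then $\langle|P_L(0)|^s\rangle\le B(t+B\epsilon)^L$.*

*Proof.* Fix the set of bad sites, and let $k$ be its size. At a bad site $i$, write $\det M=(w_i-\xi)\det M^{(i)}$, where $M^{(i)}$ omits row and column $i$ and $\xi$ does not depend on that site. Averaging over the site removes it at a cost $\epsilon$. After $k$ such steps, the determinant factorizes over $k+1$ good runs, possibly empty. The contribution is at most $B^{k+1}t^{L-k}\epsilon^k$, and we sum over the sets. ∎

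Averaging over a site energy in the same way removes any site at a cost $C/[(1-s)W]$. Removing the two ends of a path thus turns Lemma 1 into a bound for resolvent elements on $\mathbb T$ or on a branch.

In our applications, a site is bad if $|V|>\sqrt W$ or if an event of probability $\mathsf b$ occurs in its side branches. We may then take

$$\epsilon=\frac{C}{(1-s)W}\big(\mathsf b+e^{-1/(2W)}\big). \tag{10}$$

A hat will denote a quantity computed with the truncated potential $\hat V=V\,1_{|V|\le\sqrt W}$. Iterating (3) gives $|\hat g|\le g_c(\lambda-\sqrt W)\le\theta-\sqrt W/C$.

**Lemma 2.** *For small $W$, all $\lambda\in I_0$ and all $\eta>0$, one has $\langle|g-\hat g|^{3/4}\rangle\le e^{-1/(20W)}$.*

*Proof.* Call the left side $m(\eta)$. It is continuous and vanishes as $\eta\to\infty$. It therefore suffices to derive the bound from the weaker assumption $m(\eta)\le W^5$.

Call a site good if $|V|\le\sqrt W$ and all $|g_j|\le\theta$. Good sites have $|w|\ge\theta+1/\theta$, so $|P_L(0)|\le\theta^L$ on a good chain. Our assumption gives $\mathsf b\le W^4$. Lemma 1 therefore applies with $s=7/8$, $B=1$, $t=\theta^s$ and $\epsilon=o(1)$.

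On a branch with root $y$, the resolvent identity reads

$$g_y-\hat g_y=\sum_xG_{yx}(V_x-\hat V_x)\hat G_{xy},$$

and $|\hat G_{xy}|\le\theta^L$ at distance $L$. Hölder's inequality with exponents $7/6$ and $7$ gives

$$m(\eta)\le W^{-C}e^{-1/(14W)}\sum_{L\geq0}\big(q\theta^{3/2}+o(1)\big)^L\le e^{-1/(20W)}.\qquad ∎$$

We also need deterministic bounds, valid when all ${\rm Im}\,w_i\le-W^2$. Put $\beta(w)=\theta$ if $|w|\ge\theta+1/\theta$, and $\beta(w)=\theta^{-1}W^{-4}$ otherwise. Then

$$|P_L(\gamma)|\le\theta^{-1}W^{-2}\prod_i\beta(w_i), \tag{11}$$

$$|\Phi_L(\gamma)-\Phi_L(\gamma')|\le W^{-C}\prod_i\beta(w_i)^2, \tag{12}$$

$$\Big|\Delta_L+\frac{2p}{1-p^2}\Big|\le LW^{-C}\prod_i\beta(w_i)^2. \tag{13}$$

For (11), consider a maximal run of sites with $\beta=\theta$. The product of the $\gamma_i$ over this run is an inverse determinant, which we evaluate by running the recursion from the opposite end. All factors but the last are then at most $\theta$, and the last is at most $W^{-2}$. Each site outside these runs contributes at most $W^{-2}$.

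For (12), apply (7) and (11) after the first step, when both fields are bounded by $W^{-2}$.

For (13), multiply the inequalities ${\rm Im}\,\gamma_i\ge|\gamma_i|^2(W^2+{\rm Im}\,\gamma_{i-1})$ along the periodic orbit. This gives $|p|^2\le(1+W^4)^{-1}$, so $|\ln(1-p)+p/(1-p^2)|\le W^{-C}|p|^2$. Finally, $\ln\gamma_L$ is $W^{-2}$-Lipschitz in $\gamma_{L-1}$, and (12) bounds the second term of $\Delta_L$.

### B. Continuation of the cavity distribution

Let $\mathbb K=\{{\rm Im}\,\gamma\ge0,\ |\gamma|\le W^{-2}\}$. Let $\mathcal B$ be the dual of the space of functions continuous on $\mathbb K$ and analytic inside. By the Hahn–Banach theorem, each element of $\mathcal B$ is represented by a complex measure on $\mathbb K$ whose total variation equals its norm. Integrals of functions analytic in each variable do not depend on the representatives chosen.

On the line ${\rm Im}\,u=-W^2$, introduce the complex measure

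$$\mathsf n_z(du)=(2\pi W^2)^{-1/2}e^{-(u-z)^2/2W^2}du .$$

It has unit mass and is entire in $z$. Its total variation is $1+O(W^2)$ for $|{\rm Im}\,z|\le2W^2$. Let $\Xi(z,Q)$ be the image of $\mathsf n_z\otimes Q^{\otimes q}$ under $1/(u-g_1-\dots-g_q)$.

For $0<\eta<W^2$, define $Q_z\in\mathcal B$ by inserting the true law of $g$ in $\Xi$. It is norm continuous in $z$. Let $\mu_z$ be the image of $\mathsf n_z\otimes Q_z^{\otimes(q-1)}$ under $u-g_1-\dots-g_{q-1}$. Cauchy's theorem lets us move $u=z-V$ to the line ${\rm Im}\,u=-W^2$. Thus $Q_z$ and $\mu_z$ may replace the laws of $g$ and $w$ in (8) and (9), and $Q_z=\Xi(z,Q_z)$.

By Lemma 2, these measures have the following property.

> **(R)** Both have unit mass and total variation $1+O(W^2)$. Apart from variation $O(W^{21})$, they are carried by the *regular* values
> $$|g|\le\theta,\quad |g-g_c|\le C\sqrt W;\qquad |w|\ge\theta+1/\theta,\quad |w-g_c-1/g_c|\le C\sqrt W .$$

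In particular, $\int\beta^j\,d|\mu_z|=g_c^j+o(1)$ for $j=1,2$.

Fix such a point $z_0$, and let $\mathcal D$ be the derivative of $\Xi$ in $Q$ at $(z_0,Q_{z_0})$. For $\chi\in\mathcal B$ of zero mass,

$$(\mathcal D^L\chi)(f)=q^L\int\big[f(\Phi_L(\gamma))-f(\Phi_L(0))\big]\,\chi(d\gamma)\prod_i\mu_{z_0}(dw_i).$$

Integrate first over the variable $u$ in $w_L$, and regard the result as a function of $\gamma_{L-1}$. By Cauchy's theorem, a displacement of $\gamma_{L-1}$ can be transferred to the Gaussian density. This function is therefore Lipschitz with constant $CW^{-1}\|f\|_\infty$. By (12),

$$\|\mathcal D^L\chi\|\le W^{-C}\big(qg_c^2+o(1)\big)^L\|\chi\| .$$

Hence $\|(1-\mathcal D)^{-1}\|\le W^{-C}$ on elements of zero mass. With $Q=Q_{z_0}+\chi$, the fixed point equation becomes

$$\chi=(1-\mathcal D)^{-1}\big[\Xi(z,Q_{z_0}+\chi)-Q_{z_0}-\mathcal D\chi\big].$$

The bracket has zero mass, is analytic, and is $O(W^{-2}|z-z_0|+\|\chi\|^2)$. For a large constant $b$, the contraction principle gives a locally unique analytic solution on $|z-z_0|\le2W^b$, with $\|\chi\|\le W^{21}$. By continuity it agrees with $Q_z-Q_{z_0}$ near $z_0$.

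These solutions continue $Q_z$ and $\mu_z$ to the strip

$$\lambda\in I_0,\qquad |{\rm Im}\,z|<W^b,$$

and (R) holds throughout the strip.

### C. The transfer operator and the sum of the series

Define

$$K_wf(\gamma)=\frac1{w-\gamma}\,f\Big(\frac1{w-\gamma}\Big),\qquad K=\int K_w\,\mu_z(dw).$$

Then $K_{w_1}\cdots K_{w_L}f=P_L\cdot(f\circ\Phi_L)$. We let $K$ act on the space $\mathcal X$ of functions analytic in the upper half-plane with finite norm

$$\|f\|=\sup_{|\gamma|<1}(|f|+|f'|)+W^8\sup_\gamma(|f|+|f'|).$$

**Lemma 3.** *In the strip, $K$ has a simple eigenvalue $\kappa(z)$, analytic in $z$, with $|\kappa|=g_c+o(1)$. Its spectral projection $\Pi$ satisfies*

$$\|K^L-\kappa^L\Pi\|\le W^{-C}g_c^{11L/10},\qquad \Pi f=f(g_c)f_0+o(\|f\|),$$

*where $\|f_0\|\le C$ and $f_0(g_c)=1$.*

*Proof.* Take $\ell=\lceil3\ln W/\ln\theta\rceil$. Then $\theta^\ell\le W^3$ and $(\theta/g_c)^\ell\to1$. The derivative of $P_\ell\,(f\circ\Phi_\ell)$ is $P_\ell'\,(f\circ\Phi_\ell)+P_\ell^3\,(f'\circ\Phi_\ell)$. By (7), (11) and (R), sequences $w_1,\dots,w_\ell$ containing an irregular value contribute $O(Wg_c^\ell)$ to the norm of $K^\ell$.

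Now consider a regular sequence. The orbit starting at $g_c$ satisfies

$$|\gamma_i-g_c|\le\theta^2\big(C\sqrt W+|\gamma_{i-1}-g_c|\big).$$

It stays within $C\sqrt W$ of $g_c$, so $P_\ell(g_c)=g_c^\ell[1+O(\ell\sqrt W)]$. By (7), applied after the first step, any other orbit ends within $CW^{-4}\theta^{2\ell}\le CW^2$ of this one. Moreover, $|P_\ell|+|P_\ell'|+|P_\ell|^3$ is at most $C\theta^\ell$ for $|\gamma|\le1$, and at most $CW^{-6}\theta^\ell$ everywhere.

It follows that

$$\|K^\ell f\|\le C\sqrt W\,g_c^\ell\|f\|\quad\text{if }f(g_c)=0,$$

while $\|K^\ell1\|\le Cg_c^\ell$ and $(K^\ell1)(g_c)=g_c^\ell[1+O(\ell\sqrt W)]$. Put $f_0=K^\ell1/(K^\ell1)(g_c)$. Then $g_c^{-\ell}K^\ell$ is within $W^{1/3}$ of the bounded rank-one projection $f\mapsto f(g_c)f_0$.

So $g_c^{-\ell}K^\ell$ has a simple eigenvalue $1+o(1)$, and its complementary part has norm $O(W^{1/3})$. The spectral projection commutes with $K$, which defines $\kappa$. The lemma follows because $(CW^{1/3})^{1/\ell}=g_c^{1/9}+o(1)$, and $\|K^j\|\le W^{-C}g_c^j$ for $j<\ell$. ∎

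Loops require traces, for which we use the Hardy space $H^2$ of the upper half-plane. Write $f(\gamma)=\int_0^\infty e^{it\gamma}\check f(t)\,dt$. In this representation, $K_w$ is the unitary operator with kernel $iJ_0(2\sqrt{tt'})$, followed by multiplication by $e^{-iwt}$.

Since $|J_0|\le1$, the product $K_wK_{w'}$ has Hilbert–Schmidt norm at most $W^{-2}$. Products of $L\ge4$ factors are thus uniformly of trace class. Such a product is a weighted composition operator, whose nonzero eigenvalues are simple and equal $P_L(\gamma_*)\Phi_L'(\gamma_*)^j=p^{2j+1}$, $j\ge0$ [17]. Its trace is $p/(1-p^2)$.

The operator $K$ maps $H^2$ into $\mathcal X$ and $\mathcal X$ into $H^2$. Its nonzero eigenvalues $\kappa_j$ and their multiplicities are therefore the same in both spaces. Weyl's inequality gives $\sum_j|\kappa_j|^4\le W^{-C}$. By Lidskii's theorem and Lemma 3,

$$\int\frac p{1-p^2}\prod_i\mu_z(dw_i)={\rm Tr}\,K^L=\kappa^L+O\big(W^{-C}g_c^{11L/10}\big),\qquad L\ge4. \tag{14}$$

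For $\lambda\in I_0$ with $\lambda>c+\delta_0/2$, the series (8) and (9) converge at every $\eta>0$, by (11) and (13). When $\eta\ge W^2$ we use the true laws and Lemma 2 here. Both series thus represent $R_1$ and $F$ on an open part of the strip.

Now insert (13), (14) and Lemma 3, and sum the terms containing $\kappa^L$. The remainders converge throughout the strip, because $qg_c^{11/10}<1$. After shrinking the strip slightly, we obtain the meromorphic continuations

$$R_1=\frac{\partial}{\partial z}\ln(1-q\kappa)+O(W^{-C}),\qquad F=\frac{c\,\kappa\,Q_z(\Pi\psi)}{1-q\kappa}+O(W^{-C}), \tag{15}$$

with analytic remainders. By (R) and Lemma 3, $Q_z(\Pi\psi)=(1/g_c-g_c)^{-1}+o(1)$. The numerator in $F$ is therefore bounded away from zero.

## IV. The resonance and the final expression for $\rho_1(\lambda)$

By (15), $R_1$ and $F$ have the same poles. We locate them through (4), by estimating $\sigma$ near $c$.

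### A. An upper bound from rare clusters

Definition (2) gives $S\ge(c-\lambda_b)^2/2>0$. With the Cauchy–Schwarz inequality it also gives, for any potential $v\ge0$ on $\mathbb T$,

$$\|\sqrt v\,(c-A)^{-1}\sqrt v\|\le\|v\|_2/\sqrt{2S}. \tag{16}$$

Fix $0<\tau<1/4$ and put $\epsilon=\tau(c-\lambda_b)/8$. Choose a polynomial $T$, of degree $r$, such that

$$0\le T(x)-\frac1{c-x}\le\frac{\tau}{4\sqrt{2S}}\quad\text{on }[-\lambda_b,\lambda_b].$$

Group the vertices with $V_x>\epsilon$ into clusters, joining two of them when their distance is at most $r$. Call a cluster *dangerous* if $\sum V_x^2>2S(1-\tau)^2$ on it. Let $U$ equal $V$ on dangerous clusters, and let $v$ equal $V$ on the other clusters; both vanish elsewhere. A tilde will refer to the potential $\tilde V=V-U$, which satisfies $\tilde V\le v+\epsilon$.

If $o$ lies in a dangerous cluster, the threshold is already exceeded by a connected part of it that contains $o$ and has at most $m=\lceil2S/\epsilon^2\rceil$ vertices. Hence $U_o$ depends only on the ball of radius $R=mr$, and a Gaussian tail bound gives

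$$\langle U_o^2\rangle\le W^{-C}e^{-(1-\tau)^2S/W^2}. \tag{17}$$

Removing the dangerous clusters restores a gap. The matrix $\sqrt v\,T(A)\sqrt v$ is block diagonal with finite blocks, and (16) bounds each block by $1-3\tau/4$. The same bound holds on $\mathscr H$, as one sees by averaging the quadratic form over the position of the root in its cluster.

Since $\mathcal A$ has norm $\lambda_b$ on $1^\perp$, we obtain for small $W$

$$\sqrt v\,\mathcal P(c-\mathcal A)^{-1}\mathcal P\sqrt v\ \le\ \sqrt v\,T(\mathcal A)\sqrt v+|T(c)|\langle v_o\rangle\ \le\ 1-\tau/2 .$$

Thus $v\le(1-\tau/2)(c-\mathcal A)$ as forms on $1^\perp$, and likewise on $\ell^2(\mathbb T)$. It follows that $\tilde{\mathcal H}^\perp$, the operator $\tilde H$ and its restrictions to branches all have spectrum below $c-3\epsilon$.

For ${\rm Re}\,\zeta>c-3\epsilon$, define $\tilde h=1+(\zeta-\tilde{\mathcal H}^\perp)^{-1}\mathcal P\tilde V_o$. Define $\tilde D$ by $(\zeta-\tilde{\mathcal H})\tilde h=\tilde D$, and $\tilde k_y$ as in Section II. On the circle $|\zeta-c|=2\epsilon$ these quantities are bounded in $L^2$, and $\|\tilde G\|\le1/\epsilon$.

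Solving the equation for $\tilde h$ in the ball of radius $2R$ gives

$$|\tilde h_o|\le C\Big(1+\sum_{|y|=2R+1}|\tilde k_y|\Big).$$

As before, $\tilde k_y$ depends only on $\tilde V$ in $\mathbb T_y$. It is therefore independent of $U_o$, and $\|U_o\tilde h\|^2\le C\langle U_o^2\rangle$.

For nonreal $\zeta$ we have

$$(\zeta-\mathcal H^\perp)^{-1}V_o=\tilde h-1+(\zeta-\mathcal H^\perp)^{-1}\mathcal P\,U_o\tilde h .$$

Apply the spectral projection of $\mathcal H^\perp$ on $I_\tau=[c-\epsilon,c+\epsilon]$ and integrate around the circle. The analytic term $\tilde h-1$ drops out. For small $W$ we conclude that

$$\sigma(I_\tau)\le C\langle U_o^2\rangle\le e^{-(1-3\tau)S/W^2}. \tag{18}$$

### B. The pole

Let $I$ be the interval $I_\tau$ for $\tau=1/100$. Fix $\delta>0$ with $[c-2\delta,c+2\delta]\subset I\cap I_0$, and put

$$D_0(z)=z-c-\int_{\mathbb R\setminus I}\frac{d\sigma(x)}{z-x}.$$

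For $|{\rm Re}\,z-c|\le\delta$ we have $D_0'=1+O(W^2)$, and $D_0$ has a real zero $\lambda_0$.

As $W\to0$, strong resolvent convergence shows that $\sigma/W^2$ tends to the spectral measure of $\mathcal A$ in the vector $V_o/W$. This is the Kesten–McKay law, whose Stieltjes transform at $c$ is $(c-c/q)^{-1}$. Hence $\lambda_0$ has the expansion stated for $\lambda_*$ in (1).

Let $\eta_0=e^{-1/W}$. By (18), on the line ${\rm Im}\,z=-\eta_0$ the functions $D$ and $D'$ differ from $D_0$ and $D_0'$ by $O(\eta_0)$.

Write (15) as $D=E/Y$, with $E=1-q\kappa$. The functions $E$ and $Y$, and their first two derivatives, are $O(W^{-C})$. Also $|Y|\ge1/C$ wherever $|E|$ is below a fixed power of $W$. At $\lambda_0-i\eta_0$ we have $|E|\le W^{-C}\eta_0$.

Consequently, if $r_W$ is a sufficiently high power of $W$, then on the disc $|z-\lambda_0|\le r_W$ we have $|Y|\geq1/C$, $D$ is analytic, and $D'=1+O(W^2)$. So $D$ has exactly one zero in the disc. This zero is simple, and we write it as

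$$z_*=\lambda_*+i\Gamma=\lambda_0+O(\eta_0).$$

In the disc, $E'/E=(z-z_*)^{-1}+O(W^{-C})$. For $|\lambda-\lambda_0|\ge r_W/2$ and $|\lambda-c|\le\delta$, we have $|D(\lambda-i\eta_0)|\ge r_W/4$, and hence $|E|\ge W^C$. After increasing $b$, this lower bound holds across the strip, which excludes other poles.

On the real diameter of the disc, $\sigma$ has the density $\sigma'=-{\rm Im}\,D/\pi$. Integrating $D'$ from $z_*$ to $\lambda_*$ gives

$$\pi\sigma'(\lambda_*)=\Gamma\,[1+O(W^2)]. \tag{19}$$

The density extends to a bounded analytic function on the disc. On the interval $|\lambda-\lambda_0|\le r_W/4$, its Taylor polynomial of degree $k=\lceil2S/W^2\rceil$ approximates it, together with its derivative, to within $W^{-C}4^{-k}$. Markov's inequality bounds this polynomial and its derivative by $W^{-C}$ times its $L^1$ norm on the interval. Thus (18) gives there, for every fixed $\tau$,

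$$\sigma'+|\sigma''|\le W^{-C}e^{-(1-3\tau)S/W^2}. \tag{20}$$

By (19), this is the required upper bound on $\Gamma$.

### C. The lower bound on the width

Take $z=\lambda_*-i\eta$ with $\eta=e^{-2S/(5W^2)}$. The spectral theorem and (20), with $\tau=1/100$, give

$$\eta\,\|{\rm Im}\,h\|^2=\int\frac{\eta^3\,d\sigma(x)}{[(x-\lambda_*)^2+\eta^2]^2}\le\frac\pi2\sigma'(\lambda_*)+e^{-11S/(10W^2)}. \tag{21}$$

We first describe the typical fields at this $z$. By (18), $\|h-1\|^2\le CW^2+\sigma(I)/\eta^2\to0$. Also $D\to0$, and Lemma 2 gives $g_y\to1/q$ in probability. Hence $k_y\to1-1/q$ in probability.

Moreover, ${\rm Im}\,g_y/\eta$ is tight. To see this, use $G\delta_o=\tilde G\delta_o+GU\tilde G\delta_o$, again with $\tau=1/100$. Exchanging $o$ and $x$ gives $\sum_x\langle U_x^2|\tilde G_{xo}|^2\rangle\le C\langle U_o^2\rangle$, so

$$\langle\|G\delta_o\|^2\rangle\le C+C\langle U_o^2\rangle/\eta^2\le C .$$

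Tightness follows from the identity $\eta\|G\delta_o\|^2=|G_{oo}|^2\big(\eta+\sum_{y\sim o}{\rm Im}\,g_y\big)$, since $G_{oo}$ has a nonzero limit in probability.

Next we insert a nearly optimal potential well. Given $\tau'>0$, choose a nearly optimal $\varphi$ in (2). Set $v=t\varphi^2$, with $t=(\varphi,(c-A)\varphi)/\sum\varphi_x^4$. Then $\|v\|_2^2/2\le S+\tau'$, and the spectrum of $A+v$ reaches $c$. Decrease $t$ until its top equals $c$.

This top is an isolated eigenvalue with a strictly positive eigenvector. The spectrum of every branch therefore lies strictly below $c$. So the cavity fields $g_y^v$ of $A+v$ at energy $c$ are finite and positive, and

$$c-\sum_{y\sim o}g^v_y=v_o .$$

Take a ball around $o$ containing the support of $v$, a small $\epsilon_1>0$ and a large constant $C_1$. Let $\mathcal E$ be the following event:

- $|V_x-v_x|\le\epsilon_1$ for every $x\ne o$ in the ball;
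- $|g_y-1/q|\le\epsilon_1$, $|k_y-1+1/q|\le\epsilon_1$ and ${\rm Im}\,g_y\le C_1\eta$ for every $y$ just outside the ball.

The two conditions are independent of each other and of $V_o$. For small $W$,

$${\rm Prob}(\mathcal E)\ge\tfrac12\exp\Big[-\frac1{2W^2}\sum_{x\ne o}(v_x+\epsilon_1)^2\Big],$$

where the sum runs over the ball.

On $\mathcal E$, run the recursions (3) and (5) inward. Every $g_x$ and $k_x$ stays within $C\epsilon_1$ of a fixed positive number, and ${\rm Im}\,g_x\le C\eta$. Therefore

$$|\Theta|\ge1/C,\qquad |\Omega-v_o|\le C\epsilon_1,\qquad |{\rm Im}\,\Omega|\le C\eta .$$

Averaging over $V_o$ with (6) yields

$$\eta\,\|{\rm Im}\,h\|^2\ge C^{-1}\exp\big[-(S+\tau'+C\epsilon_1)/W^2\big].$$

Compare this with (21) and (19), and let first $\epsilon_1$ and then $\tau'$ tend to zero. We find $\Gamma>0$ and $\liminf W^2\ln\Gamma\ge-S$. This completes the proof of our main result.

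**Theorem 2.** *For $c\ge3$ there are constants $\delta,b,C,W_0>0$ with the following property. For Gaussian disorder with $0<W<W_0$, the functions $R_1$ and $F$ continue meromorphically from the lower half-plane to the rectangle $|{\rm Re}\,z-c|<\delta$, $|{\rm Im}\,z|<W^b$. There*

$$R_1(z)=\frac1{z-\lambda_*-i\Gamma}+O(W^{-C}),\qquad F(z)=\frac{Z}{z-\lambda_*-i\Gamma}+O(W^{-C}),$$

*with analytic remainders and $Z=1+O(W^2)$. The width $\Gamma$ is positive, and $\lambda_*$ and $\Gamma$ satisfy (1). In particular, for $|\lambda-c|<\delta$,*

$$\rho_1(\lambda)=\frac1\pi\,\frac{\Gamma}{(\lambda-\lambda_*)^2+\Gamma^2}+O(W^{-C}). \tag{22}$$

The peak in (22) is exponentially high and narrow, while the background is polynomial. The weight of $\rho_1$ in $|\lambda-\lambda_*|\le\sqrt\Gamma$ therefore tends to one.

Comparing densities on $|\lambda-\lambda_*|\le\Gamma/W$ also shows that $\nu$ is within $O(W)$ of the same Lorentzian in total variation. So, after $N\to\infty$, the return amplitude of the uniform state has modulus $e^{-\Gamma|t|}+O(W)$, uniformly in the time $t$.

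## V. The resonance and the mobility edge

We use two published criteria, whose hypotheses include Gaussian disorder.

1. **Localization** [18,21]. Suppose that for some $s<1$, $\sup_{0<\eta\le\eta_1}\sum_x\langle|G_{ox}|^s\rangle$ is finite for some $\eta_1>0$ and every $\lambda$ in an interval. Then the spectrum in that interval is almost surely pure point.

2. **Delocalization** [11, Theorem 2.5]. On a branch, let $x$ be at distance $L$ from the root $y$. For almost every $\lambda$ such that
$$\lim_{s\uparrow1}\lim_{L\to\infty}\frac1L\ln\langle|G_{yx}(\lambda-i0)|^s\rangle>-\ln q,$$
one has ${\rm Im}\,g_y(\lambda-i0)>0$ almost surely.

These criteria involve the modulus of the resolvent, whereas $\kappa$ governs its mean. We compare both with the truncated model at real energy $\lambda$.

In that model $\hat w$ is real and regular. The operator $\hat K=\langle K_{\hat w}\rangle$ is positive on the continuous functions of an invariant real interval within $C\sqrt W$ of $g_c$. Schauder's theorem gives a probability measure $\hat m$ on this interval with $\hat m\hat K=\hat\kappa\,\hat m$.

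The diagonal elements of $\hat M^{-1}$ lie between $1/C$ and $C$. Changing one $\hat w_i$, or the initial field, thus changes $\hat P_L$ by a bounded factor, and

$$C^{-1}\hat\kappa^L\le\langle\hat P_L(0)\rangle\le C\hat\kappa^L .$$

Since $\partial\hat w/\partial\lambda\ge1$, we also have $\partial_\lambda\ln\hat P_L(0)\le-L/C$. So $\ln\hat\kappa(\lambda)$ decreases with slope at most $-1/C$.

Put $\alpha=e^{-1/(50W)}$ and take $0<\eta\le\alpha$. Call a site good if $|V|\le\sqrt W$ and all $|g_j(z)-\hat g_j(z)|\le\alpha$. Good sites have $|w-\hat w|\le C\alpha$. By Lemma 2, a site is bad with probability $O(\alpha^{7/4})$. On a good chain,

$$|P_L(0)|^s=\hat P_L(0)\,e^{O(L\sqrt\alpha)}\qquad\text{for }1-\sqrt\alpha\le s<1 .$$

For $s=1-\sqrt\alpha$, the quantity (10) is at most $\alpha$. Lemma 1 gives

$$\langle|G_{ox}|^s\rangle\le C_W\big(\hat\kappa\,e^{C\sqrt\alpha}\big)^{|x|}, \tag{23}$$

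with $C_W$ independent of $x$ and $\eta$.

For a lower bound, require the sites to be good one at a time. Each requirement multiplies the average of $\hat P_L$ by at least $1-C\alpha$, because one site affects $\hat P_L$ only by a bounded factor. Requiring also $|g|\le\theta$, we get for all $s\in[1-\sqrt\alpha,1)$

$$\langle|P_L(g)|^s\rangle\ge C^{-1}\big(\hat\kappa\,e^{-C\sqrt\alpha}\big)^L. \tag{24}$$

Here $P_L(g)$ has the law of the branch resolvent between the root and a vertex at distance $L-1$. Bounded higher fractional moments give uniform integrability, so (24) persists as $\eta\to0$ for almost every $\lambda$.

It remains to compute $\hat\kappa(\lambda_*)$. Take $z=\lambda_*-i\alpha$, where $q\kappa=1+O(W^{-C}\alpha)$. The eigenfunction $f=\Pi1$ has bounded norm in $\mathcal X$ and equals $1+o(1)$ on the support of $\hat m$.

By Cauchy's theorem, $\kappa f=\langle K_wf\rangle$ with the true law of $w$. Bad sites contribute at most $W^{-C}\alpha^{-1}\alpha^{7/4}$. At good sites we may replace $w$ by $\hat w$ with error $O(\alpha)$. Hence $\hat Kf=\kappa f+O(\sqrt\alpha)$ on the invariant interval. Integrating against $\hat m$ gives

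$$q\hat\kappa(\lambda_*)=1+O(\sqrt\alpha).$$

By the slope bound, (23) gives criterion 1 for $\lambda>\lambda_*+C\sqrt\alpha$, and (24) gives criterion 2 for $\lambda<\lambda_*-C\sqrt\alpha$. We have proved:

**Theorem 3.** *For $c\ge3$ there are $a,\delta>0$ such that, for all sufficiently small $W>0$, the Gaussian Anderson model on the infinite $c$-regular tree almost surely has the following properties.*

- *Its spectrum in $(\lambda_*+e^{-a/W},\,c+\delta)$ is pure point.*
- *${\rm Im}\,G_{oo}(\lambda-i0)>0$ for almost every $\lambda\in(c-\delta,\,\lambda_*-e^{-a/W})$. This interval thus belongs to the absolutely continuous spectrum.*

## VI. Final remarks

Weak Gaussian disorder destroys the uniform eigenvector, but the loop series still counts it exactly once. The residue is an integer because the loop contribution (14) is a trace. The width comes from rare wells that bind a state at energy $c$, and it vanishes to every order in $W$.

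Theorem 3 has a simple reason behind it. Away from rare wells, the resolvent at energies above the clean band is essentially positive. Its mean and the mean of its modulus then decay at nearly the same rate. The first rate determines where the loop series diverges, and the second determines where localization ends.

Theorems 2 and 3 are restricted to small $W$ and Gaussian disorder. We have determined the exponential rate of $\Gamma$ but not its prefactor. We have not described the spectral type inside the window of Theorem 3, nor excluded singular spectrum below it. Graphs with unbounded degree distributions, such as Erdős–Rényi graphs, also have no gap, and the same question about the pole can be asked for them.

## Appendix A: Derivation of the loop series

We use standard facts on short cycles [22]. The mean number of cycles of length $L\ge3$ tends to $q^L/(2L)$. The mean number of vertices whose ball of radius $k$ contains a cycle is at most $C^k$, uniformly in $N$. For fixed $k$, the mean number whose ball contains two cycles tends to zero.

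Expand $G_{xx}$ in powers of $A$ around $(z-V)^{-1}$. The term of order $k$ is bounded by $c^k\eta^{-k-1}$. Its average over $V$ equals the value on the tree unless the ball of radius $k$ around $x$ contains a cycle. For large $\eta$, dominated convergence therefore gives

$$R_1=\sum_{L\ge3}\frac{q^L}{2L}\sum_{x\in\mathbb U_L}\big(\langle G^{\mathbb U_L}_{xx}\rangle-R_0\big),$$

where $\mathbb U_L$ is the infinite connected $c$-regular graph with a single cycle, of length $L$.

Let $x$ lie in a branch with root $y$ and resolvent $G^{\rm br}$, attached to the cycle at $i$. Then

$$G_{xx}=G^{\rm br}_{xx}+(G^{\rm br}_{xy})^2G_{ii},\qquad \sum_x(G^{\rm br}_{xy})^2=-\partial_zg_y .$$

The same identities hold in $\mathbb T$, viewed as an infinite line with branches attached. The inner sum in $R_1$ is thus

$$\sum_{i=1}^L\big\langle G_{ii}^{\mathbb U_L}\,\partial_zw_i\big\rangle-L\big\langle G^{\mathbb T}_{oo}\,\partial_zw_o\big\rangle .$$

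The first term is $\partial_z\langle\ln\det M^{\rm cyc}\rangle$, where $M^{\rm cyc}$ is the cyclic matrix with diagonal $w_i$ and neighboring elements $-1$.

For the second term, differentiate $\ln\det M=-\sum_i\ln\gamma_i$ on a long open chain started at $g$. Every $\gamma_i$ has the law of $g$. Dividing by the length and letting it grow gives $\langle G^{\mathbb T}_{oo}\partial_zw_o\rangle=-\partial_z\langle\ln g\rangle$.

Finally, the product of the $2\times2$ transfer matrices around the cycle has eigenvalues $p$ and $1/p$. Hence

$$\det M^{\rm cyc}=p+p^{-1}-2=(1-p)^2/p .$$

Cyclic symmetry gives $\partial_z\langle\ln p\rangle=L\,\partial_z\langle\ln\gamma_*\rangle$, and $\Phi_L(g)$ has the law of $g$. This proves (8).

## Appendix B: Existence of the correction at all nonreal energies

Fix any $W>0$; constants here may depend on it. By Appendix A and Vitali's theorem, it suffices to show that $\langle{\rm Tr}\,G\rangle-NR_0$ is locally bounded for $\eta>0$, uniformly in $N$.

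We begin with the configuration model, a uniform pairing of $Nc$ half-edges, and adapt [4]. Let $f$ be a polynomial of degree at most $k$, and suppose that $m_N=N^{-1}\langle{\rm Tr}f(H)\rangle$ satisfies $|m_N|\le B$ for all $N$. We claim that

$$|m_N-m_\infty|\le Ck^4B/N. \tag{B1}$$

This is trivial for $N<N_0=8k^2$. For larger $N$, expand the trace in closed walks. A pattern with $n$ vertices and $e$ distinct edges, where $n-1\le e\le k$, contributes a constant times

$$\frac{(N-1)\cdots(N-n+1)}{(Nc-1)(Nc-3)\cdots(Nc-2e+1)} .$$

Hence $m_N=\mathsf p(1/N)/\mathsf d(1/N)$, where $\mathsf p$ is a polynomial of degree at most $k$ and

$$\mathsf d(x)=\prod_{j=1}^k\big[1-(2j-1)x/c\big].$$

On $[0,1/N_0]$ we have $1/2\le\mathsf d\le1$ and $|\mathsf d'|\le k^2$. Markov's inequality gives $\|\mathsf p'\|_\infty\le2k^2N_0\|\mathsf p\|_\infty$ there. Every point of the interval is within $2/N_0^2$ of some $1/N$ with $N\ge N_0$ even, so $\|\mathsf p\|_\infty\le B+\|\mathsf p\|_\infty/2$. It follows that $|(\mathsf p/\mathsf d)'|\le Ck^4B$, which proves (B1).

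Now $N^{-1}\langle{\rm Tr}|H|^j\rangle\le(c+W\sqrt j)^j$. For $j\ge k_0=\lceil C(1+t^2)\rceil$, the $j$th Taylor term of $e^{itH}$ therefore has mean normalized trace at most $e^{-j}$ in modulus. Apply (B1) to the Taylor polynomial of degree $k_0$ with $B=2$, and to each later term with $B=e^{-j}$. This gives

$$\big|\langle{\rm Tr}\,e^{itH}\rangle-N\langle(e^{itH})^{\mathbb T}_{oo}\rangle\big|\le C(1+t^8).$$

Since $G=i\int_0^\infty e^{-itz}e^{itH}dt$, the desired bound follows for the configuration model.

To pass to simple graphs, let $X$ count the *defects*, meaning self-loops and pairs of parallel edges. Conditioning on $X=0$ gives the uniform simple graph, and this event has probability bounded away from zero [22].

Expand $1_{X=0}$ by inclusion–exclusion over sets of defects. Conditioning on a given set of $j$ defects can be realized by at most $2j$ switchings. Each has rank at most four, and so changes ${\rm Tr}\,G$ by at most $C/\eta$. Thus

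$$|{\rm Cov}({\rm Tr}\,G,1_{X=0})|\le\frac C\eta\sum_jj\Big\langle\binom Xj\Big\rangle\le\frac C\eta\langle4^X\rangle .$$

In any pairing, a defect shares vertices with a bounded number of others. Also, $e$ prescribed pairs occur with probability at most $(C/N)^e$. So $X\ge Cj$ forces $j$ vertex-disjoint defects, an event of probability at most $C^j/j!$. Hence $\langle4^X\rangle$ is bounded in $N$, and the proof is complete.

## References

[1] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959); B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[2] F. L. Metz, G. Parisi and L. Leuzzi, arXiv:1403.2582.

[3] T. Johnson, arXiv:1112.0704.

[4] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[5] G. Biroli, G. Semerjian and M. Tarzia, *Anderson model on Bethe lattices: density of states, localization properties and isolated eigenvalue*, arXiv:1005.0342.

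[6] L. Tonetti, L. F. Cugliandolo and M. Tarzia, arXiv:2605.29745.

[7] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[8] Y. He, J. Huang and X. Wang, arXiv:2610.08127; OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026).

[9] OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026).

[10] M. Aizenman, Rev. Math. Phys. **6**, 1163 (1994).

[11] M. Aizenman and S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, J. Eur. Math. Soc. **15**, 1167 (2013).

[12] R. Drogin and C. K. Smart, arXiv:2511.10564.

[13] A. Aggarwal and P. Lopatto, arXiv:2503.08949; S. Liu and P. Lopatto, arXiv:2603.14230.

[14] C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi and T. Rizzo, Phys. Rev. E **90**, 012146 (2014).

[15] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

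[16] V. Acosta and A. Klein, J. Stat. Phys. **69**, 277 (1992).

[17] D. Ruelle, Invent. Math. **34**, 231 (1976); D. H. Mayer, Commun. Math. Phys. **130**, 311 (1990).

[18] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[19] B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966).

[20] Á. Backhausz, B. Szegedy and B. Virág, *Ramanujan graphings and correlation decay in local algorithms*, Random Structures Algorithms **47**, 424 (2015).

[21] B. Simon and T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986).

[22] B. Bollobás, European J. Combin. **1**, 311 (1980); N. C. Wormald, J. Combin. Theory Ser. B **31**, 168 (1981).
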